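# Distributed Rating Prediction with User-Level Privacy under Reciprocal and One-Way Trust

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a peer-to-peer recommender, content producers talk only to their subscribers. This alone does not keep ratings private, because neighbors pass on what they learn. We give a protocol of this kind in which all of a user's ratings are differentially private against the coalition of everyone the user does not trust. It uses neither a curator nor cryptography. It assumes that users follow the protocol and that the delivery pattern is public. For independent deliveries and ratings on an arbitrary network, we bound its excess squared error over the best model of max-norm at most $\sqrt r$, a class that contains all rank-$r$ models. When each producer has $D$ subscribers, each consumer has $k$ subscriptions, and consumers have concentrated privacy at level $\varepsilon\le1$, the bound is
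$$\tilde O\Big(\sqrt{r/\min(k,D)}+\big(r^2/(\varepsilon^2K)\big)^{1/3}\Big).$$
Here $K=D^2/k$ if consumers trust their producers, and $K=D/k$ if they do not. Both rates are optimal for the max-norm class up to logarithmic factors, and even a trusted curator cannot improve the first. When $D\le k$, producers can be protected too at the same rates.

## 1. INTRODUCTION

A recommender predicts one user's ratings from those of others, so some information must travel between users. Isaacman, Ioannidis, Chaintreau and Martonosi [13] proposed that it travel only between a content producer and its subscribers. Their aim was accurate prediction without disclosure to a central authority or to untrusted third parties. They designed a distributed gradient method for factorizing the rating distributions and showed that its limiting dynamics never increase the error.

That guarantee leaves both halves of the aim unresolved. The error need not approach that of the best low-rank model. Moreover, profiles carry ratings beyond the pair that produced them. Two producers who hear from a consumer just before and just after it rates a third can, in general, compare the profiles they received and read off the rating. The authors also left open the case of non-reciprocal trust, as on Twitter, and suggested multiparty computation as a route to the privacy of centralized schemes.

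We ask for a strong form of their aim. If *everyone* whom a user does not trust colludes, the coalition should learn almost nothing about that user's *entire* set of ratings. Our contributions are the following.

- We give a protocol with this guarantee in which only producers and their subscribers communicate. It runs on any network and competes with the best rank-$r$ model. It needs no incoherence, spectral gap or uniform sampling.
- We treat trust in both directions and in either direction alone. A producer who trusts its subscribers can hide all the ratings it receives, however large its audience.
- We prove lower bounds on every biregular network. For the max-norm class with protected consumers they match our upper bounds up to logarithms. Trust between pairs is then as useful as a trusted curator.
- We determine the degree needed for small constant error at rank $r$ on regular networks. Under reciprocal trust it is $\tilde\Theta(r^2/\varepsilon^2)$. If consumers distrust producers, no degree suffices, even at rank one.

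The main technical step is a power iteration in which each user controls its own gain. It finds structure in an arbitrary matrix using polylogarithmically many noisy products with *bounded* vectors. Boundedness is what limits the influence of a single user. Our logarithmic factors are large, and we make no claim of practical performance.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents the protocol and its guarantees, Section 5 the lower bounds, and Section 6 concludes.

## 2. RELATED WORK

Canny [6] protected collaborative filtering by encryption. McSherry and Mironov [20] gave differentially private recommenders run by a curator. The closest results to ours concern user-level *joint* privacy [16], in which a curator hides each consumer's ratings from all other consumers. Jain, Thakkar and Thakurta [15] gave a Frank–Wolfe method for this setting, with prediction guarantees under uniform sampling. Chien et al. [7] reduced the sample size for uniformly sampled, incoherent low-rank matrices. Both methods aggregate centrally and publish information about every item. We know of no earlier matching bounds for this problem, even with a curator. Without privacy, the square-root rate for the max-norm class is classical [5, 22].

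Our privacy definition adapts that of Ghazi et al. [10], who study aggregation on trust graphs. Cyffers et al. [8] study privacy between pairs of nodes in gossip averaging. Recent work on node privacy includes community detection with a curator [17] and graph analysis with no trust [21]. In our setting the outputs describe individuals, so they must remain with trusted users.

Several ingredients are known. The outer loop is the Frank–Wolfe method [14]. Hardt and Price [12] analyze a noisy power method whose private accuracy depends on coherence. Our gains form a Grothendieck factorization, which Tropp [23] computes centrally. Traces of matrix powers serve as potentials in fast robust estimation [9]. The lower bounds combine the van Trees identity [11], fingerprinting and score attacks [3, 4], and Fisher information bounds under local privacy [1].

## 3. SYSTEM MODEL

### 3.1 Content Sharing and Ratings

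There are $n$ users, divided into producers $\mathcal N$ and consumers $\mathcal M$. A person with both roles counts as two users. During a training timeslot, producer $i$ delivers an item to consumer $j$ with probability $\lambda_{ij}\in[0,1]$. The two are *neighbors* if $\lambda_{ij}>0$. Put
$$D_i=\sum_j\lambda_{ij},\qquad k_j=\sum_i\lambda_{ij},\qquad N=\sum_{i,j}\lambda_{ij}>0.$$
The consumer rates a delivered item according to an unknown distribution $\tilde\pi_{ij}$ on a fixed finite set $\mathcal O$, where $|\mathcal O|\ge2$.

ASSUMPTION 1. *Deliveries and ratings are independent across pairs.*

This assumption is needed only for accuracy. A network is *$(D,k)$-biregular* if all $\lambda_{ij}\in\{0,1\}$, all $D_i=D$ and all $k_j=k$.

### 3.2 Rating Distributions

Each consumer $j$ must output a distribution $\hat\pi_{ij}$ for each neighbor $i$. We use the error of [13], normalized so that it is at most 2:
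$$E(\pi)=\frac1N\sum_{i,j}\lambda_{ij}\sum_{o\in\mathcal O}(\tilde\pi^o_{ij}-\pi^o_{ij})^2 .$$

A matrix has *max-norm* at most $\gamma$ if its entries are $\gamma\langle u_i,v_j\rangle$ for vectors of Euclidean norm at most one. For an integer $r\ge1$, let $\mathcal C_r$ consist of the families of distributions $\pi$ whose matrices $[\pi^o_{ij}]$ all have max-norm at most $\sqrt r$. A rank-$r$ matrix with entries in $[-1,1]$ has max-norm at most $\sqrt r$ [19]. Hence $\mathcal C_r$ contains all rank-$r$ models, including the $r$-category models of [13].

### 3.3 Trust and Privacy

Neighbors exchange real numbers over private channels, in synchronous rounds. Users follow the protocol and have independent random coins. The matrix $[\lambda_{ij}]$ and the set of deliveries are public. We consider two choices for each side.

- Consumers are either *trusting* (each trusts its neighbors) or *distrusting* (each trusts nobody). Consumers are always protected. Their data are all the ratings they give.
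- Producers are either *public* or *protected*. A protected producer trusts its neighbors, who already know the ratings they gave it. Its data are all the ratings it receives.

Reciprocal trust is the case of trusting consumers and protected producers.

Two probability laws are *$\varepsilon$-close* if their Rényi divergences of every order $\alpha>1$, in both directions, are at most $\alpha\varepsilon^2/2$. This is concentrated differential privacy. It implies $(\varepsilon^2/2+\varepsilon\sqrt{2\log(1/\delta)},\delta)$-differential privacy for every $\delta\in(0,1)$ [2]. Throughout, $0<\varepsilon\le1$.

DEFINITION 1. *The* strangers *of $v$ are all other users whom $v$ does not trust. Their* view *consists of their own ratings and coins and all messages that they send or receive. A protocol is* $\varepsilon$-private *if, for every protected $v$ and any two rating tables that differ only in the data of $v$, the laws of the strangers' view are $\varepsilon$-close.*

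For comparison, an *$\varepsilon$-private curator* sees all ratings and hands each consumer its predictions. The only requirement is that changing one consumer's ratings leaves the joint law of the other consumers' predictions $\varepsilon$-close. Every $\varepsilon$-private protocol yields such a curator.

## 4. PRIVATE DISTRIBUTED RATING PREDICTION

### 4.1 Effective Degrees and Panels

The cost of privacy for a pair is governed by its *effective degree* $K_{ij}$. It is obtained from Table 1 by putting $D=D_i$ and $k=k_j$.

| Consumers | Producers | Effective degree | Panel degree $D'$ |
|---|---|---|---|
| trusting | public | $D^2/k$ | $D$ |
| trusting | protected | $\min(k,\,D^2/k)$ | $\min(D,k)$ |
| distrusting | public | $D/k$ | $D$ |
| distrusting | protected | $\min(\sqrt k,\,D/k)$ | $\min(D,k^{3/2})$ |

*Table 1: The four trust settings.*

The protocol takes parameters $r$, $\varepsilon$ and $K>0$. With $C_0$ a large absolute constant, set
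$$L=2\lceil C_0\log n\rceil,\qquad Q=\tfrac12L^8(L+1)(L+2),\qquad S=\lceil(r\varepsilon^2K)^{1/3}\rceil,$$
$$\Gamma=2\sqrt r\,LQ,\qquad \nu=2L\sqrt{SQ|\mathcal O|}/\varepsilon .$$

Discard the pairs with $D_i\le1$ or $k_j\le1$. Round the remaining degrees up to powers of two. The neighbor pairs with the same rounded degrees $(D,k)$ form a *block*. A block has at most $2N/D$ producers and $2N/k$ consumers, and a user belongs to at most $L$ blocks. Discard each block that has no pair with $K_{ij}\ge K$. Predictions on discarded pairs are uniform.

A producer with a large audience would influence too many users to remain hidden. We therefore train on a subsample. In each block, every consumer joins a *panel* independently with probability $\eta=D'/D$. The *panel pairs* are the delivered pairs of the block whose consumer has joined. A consumer with more than $Lk$ panel pairs, or a producer with more than $LD'$, drops all of them.

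### 4.2 A Distributed Learning Algorithm

The algorithm in Figure 1 is run separately for each block and each $o\in\mathcal O$. Its participants are the block's producers and its panel. Let $x_{ij}\in\{0,1\}$ indicate that the rating was $o$. We use the Huber loss: $\ell(t)=t^2$ for $|t|\le1$, and $\ell(t)=2|t|-1$ otherwise.

> **QUERY$(z)$.** Each participant $u$ holds $z_u\in[-1,1]$. On each panel pair, the consumer holds $g_{ij}\in[-1,1]$.
> 1. On each panel pair, $i$ sends $z_i$ and $j$ sends $g_{ij}z_j$. A distrusting consumer adds Gaussian noise of variance $\nu^2k$ to each message.
> 2. Producer $i$ sets $y_i$ to the sum of the messages received, plus Gaussian noise of variance $\nu^2k$.
> 3. Consumer $j$ sets $y_j=\sum_ig_{ij}z_i$ plus Gaussian noise. The variance is $\nu^2D'$ if producers are protected, and $n^{-2}$ otherwise.
> 4. Each $u$ sets $b_u=\operatorname{sign}(y_u)$. Producers send $b_i$ on their panel pairs.
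>
> **SEARCH.** Each $u$ sets $w_u=\sigma_u$, the standard deviation of the total noise in its answer $y_u$. Repeat the following *stage* $L^7$ times.
> 1. For $t=0,\dots,L$, make $L$ independent *runs* of depth $t$. A run starts from $z=0$ and makes queries numbered $0,\dots,t$. After query $s<t$, user $u$ sets $z_u=0$ if it is muted at step $s$ of this stage. Otherwise it sets $z_u=y_u/w_u$, clipped to $[-1,1]$. User $u$ is *muted at step $t$* if the last answer of some run of depth $t$ has $|y_u|>w_u/L$.
> 2. Each user that was muted at some step of this stage doubles $w_u$.
>
> On each panel pair, output $A_{ij}=\sqrt r\,L\sum(b_iz_j+z_ib_j)$, summed over the $Q$ queries made.
>
> **FIT.** Start with $H^0=0$. For $s=1,\dots,S$, set $g_{ij}=-\frac12\ell'(H^{s-1}_{ij}-x_{ij})$, obtain $A$ from SEARCH, and set $H^s=(1-\frac1s)H^{s-1}+\frac1sA$.

*Figure 1: Private distributed learning algorithm. All noise is centered and independent.*

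After FIT, producer $i$ lists its values $(b_i,z_i)$ from all $SQ$ queries and divides by $\sqrt{2SQ}$. The result is its *production profile* $p_i$, which has norm at most one. It sends $p_i$ to its neighbors in the block.

Every consumer of the block, whether on the panel or not, then computes a *consumption profile*
$$q_j\in\arg\min_{\|q\|\le\Gamma}\ \sum_i\ell(\langle p_i,q\rangle-x_{ij}),\tag{1}$$
where the sum is over its delivered pairs in the block. This profile is never transmitted. The consumer clips $\langle p_i,q_j\rangle$ to $[0,1]$ for each $o$, and projects the resulting vector onto the probability simplex to obtain $\hat\pi_{ij}$.

### 4.3 Privacy and Accuracy

We now state our main results. The proofs are in the Appendix.

THEOREM 1. *In each of the four settings, the protocol is $\varepsilon$-private, for every network and every set of deliveries.*

Let $\beta(K)=\frac1N\sum_{i,j}\lambda_{ij}\mathbb 1_{K_{ij}<K}$ be the share of deliveries with effective degree below $K$. The notation $\tilde O$ hides a factor $C\log^{25}n$, where $C$ depends only on $|\mathcal O|$.

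THEOREM 2. *Under Assumption 1, in each of the four settings, for every network and all rating distributions,*
$$\mathbb E\,E(\hat\pi)\le\min_{\pi\in\mathcal C_r}E(\pi)+2\beta(K)+\tilde O\left(\sqrt{\frac{rn}N}+\Big(\frac{r^2}{\varepsilon^2K}\Big)^{1/3}\right).$$

The true distributions need not have low rank. The protocol uses $\tilde O(S)$ rounds and sends $\tilde O(S)$ numbers between each pair of neighbors. It computes no global sum or normalization.

## 5. OPTIMALITY

The following bounds hold on every biregular network, with no limit on computation or communication.

THEOREM 3. *Fix a $(D,k)$-biregular network, and let Assumption 1 hold. Consider either an $\varepsilon$-private curator, with $K=D^2/k$, or an $\varepsilon$-private protocol for distrusting consumers, with $K=D/k$. For an absolute constant $c>0$:*

*(a) some $\tilde\pi\in\mathcal C_r$ forces*
$$\mathbb E\,E(\hat\pi)\ge c\min\Big\{1,\ \sqrt{rn/N}+\big(r^2/(\varepsilon^2K)\big)^{1/3}\Big\};$$

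*(b) some $\tilde\pi$ whose matrices have rank at most $r$ forces*
$$\mathbb E\,E(\hat\pi)\ge c\min\big\{1,\ rn/N+r^2/(\varepsilon^2K)\big\}.$$

On such networks $n/N=1/k+1/D$, and all effective degrees are equal. Theorems 1 to 3 give the following.

COROLLARY 1. *On a $(D,k)$-biregular network with public producers, the minimax error over $\mathcal C_r$ is the expression in Theorem 3(a), up to logarithmic factors. Here $K=D^2/k$ for trusting consumers and for a curator, and $K=D/k$ for distrusting consumers. The same rates hold with protected producers if $D\le k$ in the trusting case, or $D\le k^{3/2}$ in the distrusting case.*

Suppose the model has rank $r$ and the target is a sufficiently small constant error. If $D=k$ and trust is reciprocal, degree $\tilde\Theta(r^2/\varepsilon^2)$ is necessary and sufficient. If consumers are distrusting, what matters is $D/k=|\mathcal M|/|\mathcal N|$. There must be $\Omega(r^2/\varepsilon^2)$ consumers per producer, and more subscriptions cannot compensate. With public producers and $k\ge r\operatorname{polylog}n$, this ratio is also sufficient up to logarithms.

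Thus one-way trust from follower to producer is enough to match a curator. One-way trust in the other direction can work only if producers are a small minority. The latter statement is information-theoretic and does not restrict protocols with computational privacy.

## 6. CONCLUSIONS

Exchanges between producers and their subscribers suffice for predictions that compete with the best low-rank model while hiding each user from all strangers. The direction of trust changes the effective degree by a factor of $D$ when producers are public.

Some gaps remain. For protected producers with very large audiences, our bounds do not match. For exact rank $r$, they identify the degree needed for constant error but not the rate at which the error then falls. It would also be valuable to reduce the logarithmic factors, to hide the delivery pattern, and to tolerate users who deviate from the protocol.

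# APPENDIX

## A. PROOF OF THEOREM 1

We use three standard facts about Rényi divergence of order $\alpha$ [2]. Gaussians with covariance $\sigma^2I$ whose means differ by $\Delta$ have divergence $\alpha\|\Delta\|^2/(2\sigma^2)$. Uniform bounds on conditional divergences add under adaptive composition. Bounds are preserved by post-processing and by mixing over common independent randomness.

Fix a protected user $v$, the deliveries, the panels, and two rating tables that differ only in the data of $v$. The panels and the dropping rule do not depend on ratings. Condition also on all the noise that enters the answers $y_v$.

Order the queries of all executions in one sequence. Let the *record* consist of:

- all answers $y_u$ with $u\ne v$;
- all messages on pairs that do not contain $v$;
- the messages sent by $v$, if $v$ is a distrusting consumer.

Suppose the record is given up to some query. For $u\ne v$, the next value $z_u$ is a function of the earlier answers of $u$, so it is the same under both tables. So is $g_{ij}$ on every pair that does not contain $v$, since it depends only on an unchanged rating and the earlier answers of $i$ and $j$.

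The two conditional laws of the next part of the record therefore differ only through the terms $g_{ij}z_v$ on the panel pairs of $v$. Under each table these terms are determined by the conditioning, and they lie in $[-1,1]$. Each is added to its own fresh Gaussian before it is recorded.

If $v$ is a consumer, there are at most $Lk$ such terms and the variance is $\nu^2k$. If $v$ is a producer, there are at most $LD'$ and the variance is $\nu^2D'$. One query thus costs at most $2\alpha L/\nu^2$. User $v$ takes part in at most $LSQ|\mathcal O|$ queries, so the total is at most $\alpha\varepsilon^2/2$.

Finally, the strangers' view is the same function of the record under both tables. Their ratings are unchanged. Their messages, including the production profiles they receive, are recorded or are functions of recorded answers. Their own noise is recovered from the record by subtraction. ∎

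## B. PROOF OF THEOREM 2

Since $E\le2$, we may assume that $n$ is large, $N\ge n$ and $r^2\le\varepsilon^2K$. Discarded pairs contribute at most $2\beta(K)+2n/N$ to the error. If any block is kept, then $K\le n^2$. It follows that
$$\varepsilon\ge1/n,\qquad r\le n,\qquad S\le n,\qquad n^{-1}\le\sigma_u\le n^3 .$$
By Chernoff's bound, some user drops its panel pairs with probability at most $n^{-10}$. We may therefore analyze the protocol without that rule. Fix a kept block and a rating $o$.

### B.1 Analysis of SEARCH

The first lemma says that if muting suppresses the growth of a power iteration, then the muted coordinates carry a noticeable share of the trace.

LEMMA 1. *Let $B$ be a symmetric matrix of order at most $n$, and let $L$ be even. Let $J_0,\dots,J_L$ be coordinate projections, and let $R$ project onto the coordinates removed by at least one of them. Put $U=J_LBJ_{L-1}\cdots BJ_0$. If $\operatorname{tr}B^L\ge2n^2\|U\|$, then*
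$$\operatorname{tr}(RB^L)\ge\frac{\operatorname{tr}B^L}{32(L+1)^4(1+\log n)} .$$

PROOF. Assume $B\ne0$. Let $s_1\ge s_2\ge\cdots$ be the absolute eigenvalues of $B$, and choose $h$ to maximize $hs_h^L$. Then
$$\operatorname{tr}B^L\le(1+\log n)\,hs_h^L,\tag{2}$$
and so $s_h^L\ge2\|U\|$. Let $P$ project onto the first $h$ eigenvectors.

Let $h'$ count the indices $i$ with $s_i^L>2(L+1)s_h^L$. By the choice of $h$, we have $h'\le h/(2(L+1))$. Obtain $\bar B$ from $B$ by setting these $h'$ eigenvalues to zero. Let $\bar U$ be the product $U$ with $\bar B$ in place of $B$. Then $U-\bar U$ has rank at most $Lh'$. We bound $X=(\bar B^L-\bar U)P$ from both sides.

Intersect the span of eigenvectors $h'+1,\dots,h$ with the kernel of $U-\bar U$. The intersection has dimension at least $h-(L+1)h'\ge h/2$. Each unit vector $x$ in it satisfies $\|Xx\|\ge s_h^L-\|U\|\ge s_h^L/2$. Hence $\|X\|_F^2\ge hs_h^{2L}/8$.

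On the other hand,
$$\bar B^L-\bar U=\sum_{t=0}^L(J_L\bar B\cdots J_{t+1}\bar B)(I-J_t)\bar B^t .$$
Since $P$ commutes with $\bar B$,
$$\|X\|_F\le(L+1)\|\bar B\|^L\|RP\|_F\le2(L+1)^2s_h^L\|RP\|_F .$$
The two bounds give $\operatorname{tr}(RP)=\|RP\|_F^2\ge h/(32(L+1)^4)$. The lemma follows from $B^L\succeq s_h^LP$ and (2). ∎

Below, $\langle g,M\rangle$ denotes $\sum g_{ij}M_{ij}$ over the panel pairs.

LEMMA 2. *Fix $g$. With probability at least $1-n^{-10}$, the output of SEARCH satisfies, for every $M$ of max-norm at most $\sqrt r$,*
$$\langle g,A\rangle\ge\langle g,M\rangle-\kappa,\qquad\text{where }\kappa=2\sqrt r\,L^2Q\sum_u\sigma_u .$$

PROOF. Let $G$ be the symmetric matrix on the participants with $G_{ij}=G_{ji}=g_{ij}$ on panel pairs and zeros elsewhere. A query returns $y=Gz+\xi$, where the $\xi_u$ are independent centered Gaussians of variance $\sigma_u^2$.

*A good event.* First consider the process without clipping. Given everything before a run, its answers are centered Gaussians. The variance $v_{t,u}$ of answer number $t$ at user $u$ depends only on $w$ and on the users muted at steps $0,\dots,t-1$. We claim that, with probability at least $1-n^{-10}$, the following hold throughout:

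1. $|\xi_u|\le L\sigma_u$ in every query;
2. $v_{t,u}\le(w_u/L)^2$ whenever $u$ is not muted at step $t$;
3. every query has $|z_u|\le1$.

Each instance of (1) fails with probability at most $2e^{-L^2/2}$. If $v_{t,u}>(w_u/L)^2$, then $u$ escapes muting with probability at most $0.7^L$. When (2) holds for the earlier steps, each entry of a query in a new run has variance at most $L^{-2}$. It thus violates (3) with probability at most $2e^{-L^2/2}$. A union bound proves the claim. On this event clipping has no effect, so the process coincides with the real one.

A user doubles $w_u$ only when $w_u<L|y_u|\le L(n+L\sigma_u)$. Hence $n^{-1}\le w_u\le n^4$ at all times.

*One stage.* Put $W=\operatorname{diag}(w)$ and $B=W^{-1/2}GW^{-1/2}$. Let $J_t$ remove the users muted at step $t$, and define $U$ and $R$ as in Lemma 1. Successive answers in a run satisfy $y^0=\xi^0$ and
$$W^{-1/2}y^{t+1}=BJ_tW^{-1/2}y^t+W^{-1/2}\xi^{t+1}.$$
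Keep only the contribution of $\xi^0$ to the variance. For $u$ not muted at step $L$, this gives
$$\sum_{u'}U_{uu'}^2\,\sigma_{u'}^2/w_{u'}\le v_{L,u}/w_u\le n^4 .$$
The other rows of $U$ vanish. Since $\sigma_{u'}^2/w_{u'}\ge n^{-6}$, we obtain $\|U\|\le n^6$.

Doubling replaces $B$ by $TBT$, where $T$ is the positive diagonal matrix with $T^2=I-R/2$. For a unit eigenvector $e$ of $TBT$ we have $\|Te\|\le1$. Jensen's inequality therefore gives $\langle Te,BTe\rangle^L\le\langle Te,B^LTe\rangle$. Summing over an eigenbasis,
$$\operatorname{tr}(TBT)^L\le\operatorname{tr}B^L-\tfrac12\operatorname{tr}(RB^L).$$

*All stages.* The potential $\operatorname{tr}B^L$ starts at no more than $n^{2L+1}$ and never increases. While it is at least $2n^8$, Lemma 1 shows that each stage multiplies it by at most
$$1-\frac1{64(L+1)^4(1+\log n)} .$$
For large $C_0$, it is therefore at most $2n^8$ after $L^7$ stages. Then $\|B\|\le2$, so $G\preceq2W$. Apply this to the vectors in a factorization of $M$, one coordinate at a time. Each pair appears twice in $G$, so
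$$\langle g,M\rangle\le\sqrt r\sum_uw_u .$$

Each doubling adds less than $L|y_u|$ to $w_u$, for some query of that stage. Hence
$$\sum_uw_u\le\sum_u\sigma_u+L\sum_{\text{queries}}\|y\|_1 .$$
For each query, $\|y\|_1=\langle b,y\rangle\le\langle b,Gz\rangle+L\sum_u\sigma_u$. Finally, $\sqrt r\,L\sum_{\text{queries}}\langle b,Gz\rangle=\langle g,A\rangle$. Combining these facts proves the lemma. ∎

### B.2 Analysis of FIT

Let $\mathcal E$ be the delivered pairs of the block, and $\mathcal E'$ the panel pairs. Write
$$F(H)=\sum_{\mathcal E}\ell(H_{ij}-x_{ij}),\qquad F'(H)=\sum_{\mathcal E'}\ell(H_{ij}-x_{ij}).$$
Let $M=[\pi^o_{ij}]$, where $\pi$ minimizes $E$ over $\mathcal C_r$. Put $\Delta_s=F'(H^s)-F'(M)$.

All entries of $A$ and $H^s$ are at most $\Gamma$ in absolute value, and $\ell'$ is 2-Lipschitz. Therefore
$$F'(H^s)\le F'(H^{s-1})-\frac2s\langle g,A-H^{s-1}\rangle+\frac{4\Gamma^2|\mathcal E'|}{s^2}.$$
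By convexity, $2\langle g,M-H^{s-1}\rangle\ge\Delta_{s-1}$. When the conclusion of Lemma 2 holds, we get
$$s\Delta_s\le(s-1)\Delta_{s-1}+2\kappa+4\Gamma^2|\mathcal E'|/s .$$
Summing over $s$ gives, with probability at least $1-n^{-9}$,
$$\Delta_S\le2\kappa+4\Gamma^2|\mathcal E'|(1+\log S)/S.\tag{3}$$
In any case $\Delta_S\le4\Gamma n^2$, and $\eta\ge1/(2n)$. The failure event thus contributes at most 1 to $\eta^{-1}\mathbb E\Delta_S$.

We next bound $\eta^{-1}\mathbb E\sum_u\sigma_u$.

- Producers contribute at most $2N\nu\sqrt k/D'$ if consumers are trusting.
- If consumers are distrusting, then $\mathbb E\sigma_i\le\nu\sqrt{k(1+D')}$, so producers contribute at most $3N\nu\sqrt{k/D'}$.
- Consumers contribute at most $2N\nu\sqrt{D'}/k$ if producers are protected, and at most 1 otherwise.

In a kept block, the effective degree computed from the rounded values $(D,k)$ is at least $K/2$. Each row of Table 1 thus gives the bound $O(N\nu/\sqrt K+1)$. Since $\mathbb E|\mathcal E'|\le\eta N$ and $\mathbb EF'(M)=\eta\,\mathbb EF(M)$, inequality (3) yields
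$$\eta^{-1}\mathbb EF'(H^S)\le\mathbb EF(M)+O(L^{23})\Big(\frac{Nr}S+N\sqrt{\frac{rS}{\varepsilon^2K}}+\sqrt r\Big).\tag{4}$$

### B.3 From the Panel to All Consumers

Let $I$ be the producers of the block, and let $d=2SQ$. For a family $p=(p_i)_{i\in I}$ in the unit ball of $\mathbb R^d$, let $f_j(p)$ be the minimum value in (1). Note that $0\le f_j\le n$.

LEMMA 3. *With the expectation over deliveries, ratings and the panel,*
$$\mathbb E\sup_p\Big[\sum_jf_j(p)-\frac1\eta\sum_{j\in\mathrm{panel}}f_j(p)\Big]\le C\,\Gamma N\sqrt{d/D'}\,\log^{3/2}n .$$

PROOF. Let $\epsilon_j$ denote independent random signs. We use symmetrization and two standard bounds [18].

- *Contraction.* If the functions $\varphi_j$ are 2-Lipschitz and vanish at zero, the first two moments of $\sup_t|\sum\epsilon_j\varphi_j(t_j)|$ are at most a constant times those of $\sup_t|\sum\epsilon_jt_j|$.
- *Dudley's bound.* If a subset of $\mathbb R^n$ has Euclidean covering numbers $\mathsf N(\delta)$, then $\mathbb E\sup_t\sum\epsilon_jt_j\le C\big(\delta_0\sqrt n+\int_{\delta_0}^{\infty}\sqrt{\log\mathsf N(\delta)}\,d\delta\big)$ for every $\delta_0>0$.

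By symmetrization, the left side of the lemma is at most $\frac2\eta\mathbb E\sup_p\sum_{j\in\mathrm{panel}}\epsilon_jf_j(p)$. Fix the data and a panel with $\mathcal E'\ne\emptyset$. We cover the set of vectors $(f_j(p))_{j\in\mathrm{panel}}$ by sampling, in the manner of Maurey.

Fix $p$, and keep each producer independently with probability $\zeta$. Let $\hat f_j$ be the minimum in (1) when only the kept producers are used and the sum is divided by $\zeta$. Then $|\hat f_j-f_j|$ is at most the supremum over $q$ of the difference between the two objectives. Split each loss into its value at $q=0$ and the remainder. Symmetrization, contraction and $\|p_i\|\le1$ give
$$\mathbb E\sum_{j\in\mathrm{panel}}(\hat f_j-f_j)^2\le C\Gamma^2|\mathcal E'|/\zeta .$$
By Markov's inequality, some set of at most $3\zeta|I|$ producers achieves three times this bound.

For $1/n\le\delta\le n^2$, take $\zeta=\min\{1,\,12C\Gamma^2|\mathcal E'|/\delta^2\}$. The approximation error is then at most $\delta/2$, and it is zero if $\zeta=1$. Rounding the kept profiles to an $n^{-20}$-net adds at most $\delta/2$. The rounded vector $(\hat f_j)$ is determined by the kept set and its rounded profiles. Counting these gives
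$$\log\mathsf N(\delta)\le C'\zeta|I|d\log n\le C''\,\Gamma^2|\mathcal E'||I|d\log n/\delta^2 .$$
For $\delta>n^2$, one ball suffices. Dudley's bound with $\delta_0=1/n$ is therefore $O(\Gamma\sqrt{|\mathcal E'||I|d}\,\log^{3/2}n)$. The lemma follows from $\mathbb E|\mathcal E'|\le\eta N$, $|I|\le2N/D$ and $\eta D=D'$. ∎

### B.4 Completing the Proof

Let $\hat H_{ij}=\langle p_i,q_j\rangle$, so that $F(\hat H)=\sum_jf_j(p)$. By construction, $H^S_{ij}=\langle p_i,q'_j\rangle$ on panel pairs, for vectors with $\|q'_j\|\le\Gamma$. Hence
$$\sum_{j\in\mathrm{panel}}f_j(p)\le F'(H^S).$$
If $\eta=1$, this bounds $F(\hat H)$ directly. If $\eta<1$, then $D'\ge K$ by Table 1, and Lemma 3 applies. In both cases $\mathbb EF(\hat H)$ obeys the bound on the right side of (4).

For a fixed matrix $H$, let $\bar F(H)=\mathbb EF(H)$. We use the standard estimate [22]
$$\mathbb E\sup_{H:\ \text{max-norm}\le\Gamma}\big[\bar F(H)-F(H)\big]\le C\Gamma\sqrt{nN}.\tag{5}$$
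Indeed, symmetrization and contraction reduce it to bounding $\sup_H\sum_{\mathcal E}\epsilon_{ij}H_{ij}$. By Grothendieck's inequality, this is at most $2\Gamma$ times the maximum over rank-one sign matrices. There are at most $2^n$ of those, so the expected maximum is at most $\sqrt{2n|\mathcal E|}$.

Clipping $\hat H$ to $[0,1]$ does not increase $\bar F$. For $H$ with entries in $[0,1]$,
$$\bar F(H)=\sum_{\text{block}}\lambda_{ij}\big[(H_{ij}-\tilde\pi^o_{ij})^2+\tilde\pi^o_{ij}(1-\tilde\pi^o_{ij})\big].$$
By (4) and (5), this block and rating therefore add at most
$$O(L^{23})\Big(\frac rS+\sqrt{\frac{rS}{\varepsilon^2K}}+\sqrt{\frac{rn}N}\Big)$$
to the expected excess error. With our choice of $S$, the first two terms are $O((r^2/(\varepsilon^2K))^{1/3})$. Sum over at most $L^2$ blocks and over $\mathcal O$. The final projection onto the simplex cannot increase the distance to $\tilde\pi_{ij}$. ∎

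## C. PROOF OF THEOREM 3

**The instance.** We use two ratings, coded as $x_{ij}\in\{0,1\}$, and write $i\sim j$ for neighbors. Fix an integer $d\ge1$ and $0<\delta\le1/28$. Give each consumer an independent uniform hidden group $c_j\in\{1,\dots,d\}$. Draw independent $\theta_{ic}$ from the density $\phi(t)\propto(\delta^2-t^2)^2$ on $[-\delta,\delta]$, which satisfies $\int\phi'^2/\phi=10/\delta^2$. Set
$$\Pr(x_{ij}=1)=\tfrac12+\theta_{ic_j}.$$
The probability matrices have rank at most $d$ and max-norm at most $\frac12+\delta\sqrt d$.

Clip the predicted probability of rating 1 to $[\frac12-\delta,\frac12+\delta]$. Let $e_{ij}$ be the clipped value minus the true one, so $|e_{ij}|\le2\delta$. It suffices to bound $m=\frac1N\sum_{i\sim j}\mathbb Ee_{ij}^2$ from below.

Define the score vector $V_j$ of consumer $j$ by
$$V_{j,ic}=\mathbb 1_{c_j=c}\,\frac{x_{ij}-\frac12-\theta_{ic}}{\frac14-\theta_{ic}^2},\qquad i\sim j,\quad 1\le c\le d.$$
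Given $\theta$, these vectors are independent and centered. Each has a diagonal covariance matrix with entries at most $6/d$.

Condition on the groups and integrate by parts in $\theta_{ic_j}$. This gives the van Trees identity
$$1=\mathbb E\Big[e_{ij}\frac{\phi'}\phi(\theta_{ic_j})\Big]+\sum_{j'\sim i}\mathbb E[e_{ij}V_{j',ic_j}].$$
Average over the pairs $i\sim j$. Apply Cauchy–Schwarz to the first term and to the term $j'=j$. We obtain
$$1\le\frac{4\sqrt m}\delta+Z,\qquad Z=\frac1N\sum_{i\sim j}\ \sum_{j'\sim i,\ j'\ne j}\mathbb E[e_{ij}V_{j',ic_j}].\tag{6}$$
Thus $Z\le1/2$ implies $m\ge\delta^2/64$. We bound $Z$ in three ways.

**Without privacy.** The sum $\sum_{j'\ne j}V_{j',ic_j}$ has second moment at most $6D/d$. Hence
$$Z\le5\delta\sqrt{D/d}.\tag{7}$$

**A consequence of privacy.** Let $Y$ be an output whose laws are $\varepsilon$-close under any change of the ratings of $j$. Condition on $\theta$ and on the other consumers' groups and ratings. Let $\chi_j^2$ be the chi-square divergence of the posterior of $(c_j,x_{\cdot j})$ given $Y$ from its prior.

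By Bayes' rule, $\mathbb E\chi_j^2$ is the average chi-square divergence of the law of $Y$ given $(c_j,x_{\cdot j})$ from its marginal law. Convexity and the Rényi bound of order 2 give $\mathbb E\chi_j^2\le e^{\varepsilon^2}-1\le2\varepsilon^2$.

Let $\bar V_j$ be the posterior mean of $V_j$. For every unit vector $u$, Cauchy–Schwarz gives $\langle u,\bar V_j\rangle^2\le6\chi_j^2/d$. Let $\tau_j$ be the posterior law of $c_j$, so that $\sum_c\tau_j(c)^2\le(1+\chi_j^2)/d$. Therefore
$$\mathbb E\|\bar V_j\|^2\le12\varepsilon^2/d,\qquad\mathbb E\sum_c\tau_j(c)^2\le3/d.\tag{8}$$

**A curator.** Regroup the sum in (6) as $NZ=\sum_{j'}\mathbb E\langle V_{j'},\Phi_{j'}\rangle$, where
$$\Phi_{j',ic}=\sum_{j\sim i,\ j\ne j'}\mathbb 1_{c_j=c}\,e_{ij},\qquad i\sim j'.$$
For consumer $j'$, take $Y$ to be the predictions of all other consumers. Then $\Phi_{j'}$ is determined by $Y$ and the conditioned variables, so $V_{j'}$ may be replaced by $\bar V_{j'}$. The second moment of a binomial variable gives $\mathbb E\|\Phi_{j'}\|^2\le4\delta^2kd(1+D/d)^2$. There are $N/k$ consumers. By (8), with $K=D^2/k$,
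$$Z\le\frac{7\delta\varepsilon(1+D/d)}{\sqrt k}\le\frac14+\frac{7\delta\varepsilon\sqrt K}d.\tag{9}$$

**Distrusting consumers.** Every message is seen by a producer, and producers are strangers to every consumer. We may therefore take $Y$ to be the full transcript.

Given $\theta$, the users' groups, ratings and coins are independent across users. The likelihood of a transcript has one factor for each user, so they remain independent given $(\theta,Y)$. This has two consequences. First, $\bar V_j$ and $\tau_j$ depend only on $(\theta,Y)$. Second, for $j'\ne j''$,
$$\mathbb E[\bar V_{j',ic}\bar V_{j'',ic}]=\mathbb E[V_{j',ic}V_{j'',ic}]=0 .$$

Put $a_i=\sum_{j'\sim i}\sum_c\mathbb E\bar V_{j',ic}^2$. By conditional independence, Cauchy–Schwarz and (8), the pair $(i,j)$ contributes to $NZ$ at most
$$2\delta\,\mathbb E\sum_c\tau_j(c)\Big|\sum_{j'\sim i,\ j'\ne j}\bar V_{j',ic}\Big|\le2\delta\sqrt{3a_i/d}.$$
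By (8), the average of $a_i$ over the $N/D$ producers is at most $12\varepsilon^2D/(kd)$. With $K=D/k$, Jensen's inequality gives
$$Z\le12\delta\varepsilon\sqrt K/d.\tag{10}$$

**Choice of parameters.** The argument for (7) allows predictions that depend on all the data. It therefore also applies with the roles of producers and consumers exchanged. By (6), (7), (9) and (10), one of these instances has $m\ge\delta^2/64$ whenever $\delta\le1/28$ and
$$\delta^2\le c_1\max\Big\{\frac dD,\ \frac dk,\ \frac{d^2}{\varepsilon^2K}\Big\},\tag{11}$$
where $c_1>0$ is an absolute constant.

For part (b), take $d=r$ and the largest admissible $\delta$.

For part (a), take $d=\lfloor r/(4\delta^2)\rfloor$. Then the max-norm is at most $\sqrt r$, and $d\ge r/(8\delta^2)$. Condition (11) holds for
$$\delta^2=c_2\min\Big\{1,\ \max\Big\{\sqrt{r/D},\ \sqrt{r/k},\ \big(r^2/(\varepsilon^2K)\big)^{1/3}\Big\}\Big\}$$
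with a small absolute constant $c_2>0$.

In each part, some realization of the instance has expected error at least the average $m$. Since $n/N=1/k+1/D$, the theorem follows. ∎
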